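# Limits of Coprime Factors and Robustness Margins for the Robin Relaxation of Oseen Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In flow control, Dirichlet boundary control is often replaced by a Robin condition with a small parameter $\gamma$. We ask whether this step is a small coprime factor perturbation. We consider stabilizable and detectable Oseen systems with finitely many inputs and $L^2$ velocity sensors, on bounded Lipschitz domains with an outflow boundary in two or three dimensions. The error in the coprime factors is $F(\gamma s)-F(0)+o(1)$, where $F$ describes a potential flow and depends on neither the viscosity nor the base flow. This gives the exact limits of the gap and of the optimal robustness margin. The gap tends to zero if and only if $F=0$, which fails for normal control and almost every local velocity average. For one input with a generic normal profile, an analytic base flow, and any $\varepsilon\in(0,\frac12)$, we construct sensors with the following property. For small $\gamma$, the Robin model has controllers with margin above $1-\varepsilon$, but every controller with margin at least $\varepsilon$ destabilizes the Dirichlet system at a rate of order $1/\gamma$. If $F\ne0$, a first-order input filter with time constant $\tau\le1$ restores convergence precisely when $\gamma/\tau\to0$.

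## 1. Introduction

A robust controller tolerates modelling errors that are small perturbations of the coprime factors of the plant. Heiland [10] showed that an inexact linearization of the Navier–Stokes equations is such an error. To obtain a bounded input operator, he first relaxed the Dirichlet control to a Robin condition with a fixed parameter $\gamma$, and he left the Dirichlet case open. The same relaxation is used in the benchmark models of [1]. See [3] for $H_\infty$ designs for such flows.

The relaxation is itself a modelling error. We ask whether it is small in the same sense, and whether a robust controller for the Robin model stabilizes the flow that the model stands for.

After describing the two models (Section 2), we show that at frequencies of order $1/\gamma$ the Robin model behaves like a potential flow with a dynamic boundary condition (Section 3). This yields an expansion of the coprime factors that is uniform on the right half plane (Section 4). From it we compute the limits of the gap and of the optimal margin (Section 5) and find designs that carry over to the Dirichlet system (Section 6). Our main result, Theorem 7.4, shows that robustness alone is not enough. For one input with a generic normal profile and an analytic base flow, every observation window supports sensors for which all controllers with a prescribed margin fail.

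Convergence of the Robin relaxation is known for optimal control of stationary flows [11], for scalar parabolic equations [2], and for elliptic control problems [4]. These works do not address the gap metric for incompressible flows. That normal Dirichlet data act instantaneously on the gradient part of the velocity is known from Raymond [17].

For finite-dimensional singular perturbations, a nonconstant fast transfer function obstructs convergence in the graph topology, and strictly proper controllers avoid the resulting instabilities [12, 18]; see also [7]. Two-frequency-scale expansions and the corresponding splitting of $H_\infty$ problems go back to [13, 14]. Sections 5 and 6 build on these ideas. Here, however, the parasitic dynamics are infinite dimensional and first have to be identified. They also belong to the design model rather than to the plant, so that the controller adapts to them.

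To our knowledge, the identification of the fast system, the resulting limits for the Oseen equations, and the failure theorem are new. No regularity of the domain beyond Lipschitz is needed, and a linearization error that tends to zero only weakly in $H^1$ is included.

## 2. Problem Setup

### 2.1 The Two Models

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain with outer normal $n$. Up to a null set, its boundary is the disjoint union of relatively open sets $\Gamma_w$ (walls and inflow), $\Gamma_c\neq\emptyset$ (control), and $\Gamma_{\rm out}\neq\emptyset$ (outflow). With $T(v,p)=\nu(\nabla v+\nabla v^{\mathsf T})-pI$ and $\nu>0$, we consider

$$
\begin{aligned}
&\dot v+(v_\infty\cdot\nabla)v+(v\cdot\nabla)v_\infty-\operatorname{div}T(v,p)=0,\qquad \operatorname{div}v=0\quad\text{in }\Omega,\\
&v=0\ \text{ on }\Gamma_w,\qquad Tn=0\ \text{ on }\Gamma_{\rm out},\qquad v=gu-\gamma Tn\ \text{ on }\Gamma_c .
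\end{aligned}
$$

Here $u\in\mathbb C^m$ is the input, and the columns of $g$ are the actuator profiles. The output is $Cv=(\int_\Omega v\cdot\zeta_i)_{i=1}^k$, with sensor weights $\zeta_i\in L^2(\Omega;\mathbb R^d)$. The case $\gamma=0$ is the *Dirichlet system*, and $\gamma\in(0,1]$ gives the *Robin model*.

### 2.2 Variational Formulation

Function spaces are complex. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for $L^2(\Omega)$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Gamma$ for $L^2(\Gamma_c)$, and $\|\cdot\|_1$ for the $H^1$ norm. Let

$$W=\{w\in H^1(\Omega)^d: w|_{\Gamma_w}=0\},\quad W_0=\{w\in W:w|_{\Gamma_c}=0\},\quad Q=\{\psi\in H^1(\Omega):\psi|_{\Gamma_{\rm out}}=0\},$$

and let $V\subset W$ and $V_0\subset W_0$ be the divergence-free subspaces. Then

$$(v,\nabla\psi)=\langle v\cdot n,\psi\rangle\qquad(v\in V,\ \psi\in Q).\tag{2.1}$$

The map $\operatorname{div}:W_0\to L^2(\Omega)$ is onto. Indeed, it maps $H^1_0(\Omega)^d$ onto the functions of mean zero [8, Sec. III.3], and $W_0$ contains a field with nonzero flux through $\Gamma_{\rm out}$.

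The Robin model may use an inexact linearization point $v_{\infty,\gamma}$. The following is assumed throughout.

**Assumption 2.1.** There is a real linear map $\ell:\mathbb C^m\to V$ with $\ell u|_{\Gamma_c}=gu$. The fields $v_{\infty,\gamma}$, $\gamma\in[0,1]$, are real, divergence free and bounded in $H^1$, and $v_{\infty,\gamma}\rightharpoonup v_{\infty,0}=v_\infty$ in $H^1$ as $\gamma\to0$.

Set

$$a_\gamma(v,w)=\tfrac\nu2(\nabla v+\nabla v^{\mathsf T},\nabla w+\nabla w^{\mathsf T})+((v_{\infty,\gamma}\cdot\nabla)v+(v\cdot\nabla)v_{\infty,\gamma},w).$$

Korn's second inequality and the compactness of $H^1\subset L^4$ give, with $\alpha,c>0$ independent of $\gamma$,

$$|a_\gamma(v,w)|\le c\|v\|_1\|w\|_1,\qquad \operatorname{Re}a_\gamma(v,v)\ge\alpha\|v\|_1^2-c\|v\|^2,\qquad \|a_\gamma-a_0\|\to0 .\tag{2.2}$$

The last statement refers to the norm of forms on $H^1$. It holds because $v_{\infty,\gamma}$ converges in $L^4$ and the products $v_i\bar w_j$ with $\|v\|_1,\|w\|_1\le1$ form a precompact set in $L^2$.

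Put $V_\gamma=V$ for $\gamma>0$. The transfer function is $G_\gamma(s)u=Cv$, where $v\in\ell u+V_\gamma$ solves

$$s(v,w)+a_\gamma(v,w)+\gamma^{-1}\langle v-gu,w\rangle=0\qquad(w\in V_\gamma).\tag{2.3}$$

Terms containing $\gamma^{-1}$ are always omitted when $\gamma=0$.

### 2.3 Graphs, Gaps, and Margins

Let $\mathbb C_+$ be the open right half plane and $\overline{\mathbb C}_+$ its closure in the Riemann sphere. Let $\mathcal A$ denote the matrix functions that are holomorphic on $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+$. Splitting the half plane at $|s|=\gamma^{-1/2}$ shows that

$$\sup_s\|f(s)\|\,\|h(\gamma s)\|\to0\quad(\gamma\to0)\qquad\text{if } f,h\in\mathcal A,\ f(\infty)=0,\ h(0)=0.\tag{2.4}$$

Plants, factors and controllers are *real*, that is, $G(\bar s)=\overline{G(s)}$. A factorization $G=M^{-1}N$ over $\mathcal A$ is *coprime* if $R=[-N\ \ M]$ has full row rank on $\overline{\mathbb C}_+$. The Bézout identity in the disc algebra, applied to the maximal minors, then gives a real right inverse $X\in\mathcal A$. We define the pointwise graph and the graph in the Hardy space $H_2$ by

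$$\mathcal G(s)=\ker R(s),\qquad \mathcal H=\{x\in H_2:Rx=0\}.$$

The function $P=I-XR$ projects onto both. Away from poles, $\mathcal G(s)$ is the graph $\operatorname{gr}G(s)$ of the matrix $G(s)$.

The gap $\delta$ between two closed subspaces is the norm of the difference of their orthogonal projections. Equivalently, it is the supremum of the distances from unit vectors of either space to the other. For subspaces of the same finite dimension, either direction gives this value. For plants we set $\delta(G,G')=\delta(\mathcal H,\mathcal H')$, and for matrices $\kappa(D,D')=\delta(\operatorname{gr}D,\operatorname{gr}D')$. Since $x-P'x=X'(R'-R)x$ for $x\in\mathcal H$,

$$\delta(G,G')\le\max\{\|X\|_\infty,\|X'\|_\infty\}\,\|R-R'\|_\infty.\tag{2.5}$$

Let $\mathsf k_s$ be the normalized reproducing kernel of $H_2$ at $s\in\mathbb C_+$. The map $x\mapsto x(s)/\mathsf k_s(s)$ is a contraction that takes $\mathcal H'$ into $\mathcal G'(s)$. Applying it to $P\xi\mathsf k_s\in\mathcal H$ gives

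$$\operatorname{dist}(\xi,\mathcal G'(s))\le\delta(G,G')\,\|P\xi\mathsf k_s\|_{H_2}\qquad(\xi\in\mathcal G(s)).\tag{2.6}$$

A *controller* $u=Ky$ is a real meromorphic $m\times k$ matrix function on $\mathbb C_+$. It *stabilizes* $G$ if

$$\Pi=\begin{bmatrix}I\\G\end{bmatrix}(I-KG)^{-1}\begin{bmatrix}I&-K\end{bmatrix}\in H_\infty.$$

Its *margin* is then $b(G,K)=1/\|\Pi\|_\infty\in(0,1]$, and otherwise $b(G,K)=0$. This is the usual robustness margin for normalized coprime factor or gap uncertainty [9]. We put $b_{\rm opt}(G)=\sup_Kb(G,K)$.

The matrix $\Pi(s)$ projects onto $\mathcal G(s)$ along $\mathcal K(s)=\{(K(s)y,y):y\in\mathbb C^k\}$. So, as in [16],

$$b(G,K)=\inf_s\rho(\mathcal G(s),\mathcal K(s)),\qquad\rho(\mathcal G,\mathcal K)=\min_{x\in\mathcal K,\,|x|=1}\operatorname{dist}(x,\mathcal G),\tag{2.7}$$

where $s$ ranges over the points of $\mathbb C_+$ that are not poles of $K$.

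## 3. Potential Flow as the Fast System

For $\operatorname{Re}\sigma\ge0$, let $\phi=\Phi(\sigma)u\in Q$ be the unique solution of

$$(\nabla\phi,\nabla\psi)+\sigma\langle\phi,\psi\rangle=\langle gu\cdot n,\psi\rangle\qquad(\psi\in Q),\tag{3.1}$$

and define

$$F(\sigma)=C\nabla\Phi(\sigma),\qquad D=F(0).$$

Thus $F$ is the transfer function of the system

$$\Delta\phi=0,\qquad \dot\phi+\partial_n\phi=gu\cdot n\ \text{ on }\Gamma_c,\qquad\partial_n\phi=0\ \text{ on }\Gamma_w,\qquad\phi=0\ \text{ on }\Gamma_{\rm out},$$

with output $C\nabla\phi$. Testing with $\phi$ gives $\max\{\|\nabla\phi\|^2,|\sigma|\|\phi\|_\Gamma^2\}\le\|gu\|_\Gamma\|\phi\|_\Gamma$, hence $\|\nabla\phi\|^2\le\|gu\|^2_\Gamma/|\sigma|$. So $\Phi$ extends continuously by $\Phi(\infty)=0$, and $F\in\mathcal A$ with $F(\infty)=0$.

With the coprime factors in mind, we add an output injection. For a real linear map $L:\mathbb C^k\to L^2(\Omega)^d$, the forms $\hat a_\gamma(v,w)=a_\gamma(v,w)-(LCv,w)$ again satisfy (2.2). Given $u$ and $y\in\mathbb C^k$, we seek $v\in\ell u+V_\gamma$ with

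$$s(v,w)+\hat a_\gamma(v,w)+\gamma^{-1}\langle v-gu,w\rangle=(Ly,w)\qquad(w\in V_\gamma).\tag{3.2}$$

**Theorem 3.1.** *For every $L$ there is $r_0\geq1$ such that (3.2) is uniquely solvable for $\gamma\in[0,1]$, $\operatorname{Re}s\ge0$ and $|s|\ge r_0$. Let $(\gamma_j,s_j)$ be such parameters, with $s_j\to\infty$ and $\sigma_j=\gamma_js_j\to\sigma\in\overline{\mathbb C}_+$. Then, for fixed $u$ and $y$, the solutions $v_j$ converge weakly in $L^2$ to $\nabla\Phi(\sigma)u$.*

*Proof.* For $z=v-\ell u\in V_\gamma$ the equation reads $\mathfrak a(z,w)=f(w)$, where

$$\mathfrak a(z,w)=s(z,w)+\hat a_\gamma(z,w)+\gamma^{-1}\langle z,w\rangle,\qquad f(w)=(Ly,w)-s(\ell u,w)-\hat a_\gamma(\ell u,w).$$

Taking real parts gives, for all $z\in V_\gamma$ and $\operatorname{Re}s\ge0$,

$$\|z\|_1^2+\gamma^{-1}\|z\|_\Gamma^2\le c\,(|\mathfrak a(z,z)|+\|z\|^2).\tag{3.3}$$

Solving the definition of $\mathfrak a(z,z)$ for $s\|z\|^2$ gives the same bound for $|s|\|z\|^2$. For large $|s|$ we can absorb the last term and obtain

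$$E(z):=|s|\|z\|^2+\|z\|_1^2+\gamma^{-1}\|z\|_\Gamma^2\le c\,|\mathfrak a(z,z)|.$$

The Lax–Milgram lemma gives solvability. Since $|f(z)|\le c|s|^{1/2}E(z)^{1/2}$, we also get

$$\|v_j\|\le c,\qquad\|v_j\|_1\le c|s_j|^{1/2},\qquad\|v_j-gu\|_\Gamma\le c|\sigma_j|^{1/2}.\tag{3.4}$$

We now divide (3.2) by $s_j$ and recover the pressure. As the divergence is onto, there is $\phi_j\in L^2(\Omega)$ with

$$(v_j,w)+(\phi_j,\operatorname{div}w)+\langle\lambda_j,w\rangle=s_j^{-1}\big[(Ly,w)-\hat a_{\gamma_j}(v_j,w)\big],\qquad\lambda_j=\frac{v_j-gu}{\sigma_j},\tag{3.5}$$

for all $w\in W$. If $\gamma_j=0$, this holds for $w\in W_0$ and without the boundary term. By (3.4), the right side is $O(|s_j|^{-1/2})\|w\|_1$. Testing with $w\in W_0$ shows that $\phi_j$ is bounded in $L^2$.

Pass to a subsequence with weak $L^2$ limits $v$ and $\phi$. Then $(v,w)+(\phi,\operatorname{div}w)=0$ on $W_0$. Interior test fields give $v=\nabla\phi$. Hence $\phi\in H^1$, and

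$$(v,w)+(\phi,\operatorname{div}w)=\int_{\partial\Omega}\phi\,n\cdot\bar w\qquad(w\in H^1(\Omega)^d).\tag{3.6}$$

Smooth fields whose support meets $\partial\Omega$ only in $\Gamma_{\rm out}$ now give $\phi\in Q$. Moreover, (2.1) gives

$$(v_j,\nabla\psi)=\langle gu\cdot n,\psi\rangle+\langle(v_j-gu)\cdot n,\psi\rangle\qquad(\psi\in Q).\tag{3.7}$$

If $\sigma=0$, the last term tends to zero by (3.4), and $\phi$ solves (3.1).

If $\sigma\ne0$, then $\|\lambda_j\|_\Gamma\le c|\sigma_j|^{-1/2}$. By (3.5) and (3.6), $\lambda_j\rightharpoonup-\phi n$ in $L^2(\Gamma_c)$. For finite $\sigma$, the last term of (3.7) therefore tends to $-\sigma\langle\phi,\psi\rangle$, and $\phi$ solves (3.1). For $\sigma=\infty$ we have $\lambda_j\to0$, so $\phi=0$ on $\Gamma_c$. Then (3.7) with $\psi=\phi$ gives $\nabla\phi=0$.

In each case the limit is unique, so the whole sequence converges. ∎

With $L=0$, we see that $G_0(\infty)=D$, whereas $G_\gamma(\infty)=0$ for $\gamma>0$. By the analytic Fredholm theorem, each $G_\gamma$ is meromorphic.

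## 4. Expansion of the coprime factors

**Assumption 4.1.** The Dirichlet system satisfies the following.

- (S) *Stabilizability, in Hautus form.* If $\operatorname{Re}s\ge0$, $w\in V_0$, and $s(v,w)+a_0(v,w)=0$ for all $v\in V_0+\ell\,\mathbb C^m$, then $w=0$.
- (D) *Detectability.* There is an $L$ such that (3.2) with $\gamma=0$, $u=0$, $y=0$ has only the zero solution for $\operatorname{Re}s\ge0$.

This assumption is in force in Sections 4–6, and we fix such an $L$.

**Lemma 4.2.** *For small $\gamma\ge0$, problem (3.2) is uniquely solvable whenever $\operatorname{Re}s\ge0$. If $\gamma_j\to0$ and $s_j\to s\neq\infty$ in this half plane, the solutions converge in $L^2$ to the solution for $(0,s)$.*

*Proof.* For $\gamma=0$, use (D) and the Fredholm alternative.

Let $\gamma_j\to0$ and $s_j\to s\ne\infty$, and let $\mathfrak a_j$ be the corresponding forms. Suppose that $z_j$ is bounded in $V$ and that $\mathfrak a_j(z_j,\cdot)\to f$ in the antidual $V^*$. By (3.3), $\|z_j\|_\Gamma^2\le c\gamma_j$. So a subsequence converges, weakly in $H^1$ and strongly in $L^2$, to some $z\in V_0$. By (2.2), $s(z,w)+\hat a_0(z,w)=f(w)$ on $V_0$.

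If $\|z_j\|_1=1$ and $f=0$, then (3.3) forces $z\ne0$, contrary to (D). Hence $\|z\|_1\le c\|\mathfrak a(z,\cdot)\|_{V^*}$ for all $z\in V$, uniformly for bounded $s$ and small $\gamma>0$. The Fredholm alternative gives solvability for $|s|\le r_0$, and Theorem 3.1 covers the rest. The same bound and the preceding paragraph give the convergence. ∎

We use the standard output injection factors [6, Thm. 7.3.8], as in [10]. With $v$ the solution of (3.2), define them by

$$N_\gamma(s)u+M_\gamma(s)y=Cv+y.$$

**Theorem 4.3.** *For small $\gamma\ge0$, $G_\gamma=M_\gamma^{-1}N_\gamma$ is a coprime factorization over $\mathcal A$. With $E_\gamma(s)=F(\gamma s)-D$,*

$$\|M_\gamma-M_0\|_\infty+\|N_\gamma-N_0-E_\gamma\|_\infty\to0\qquad(\gamma\to0).\tag{4.1}$$

*The right inverses $X_\gamma$ can be chosen such that $X_\gamma$, and its upper $m$ rows multiplied by $1+s$, are bounded in $\mathcal A$ uniformly in $\gamma$.*

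*Proof.* The factors are holomorphic at every finite point of $\overline{\mathbb C}_+$. By Theorem 3.1 with constant $\gamma_j$, they are continuous at $\infty$, with $M_\gamma(\infty)=I$ and $N_0(\infty)=D$. A solution of (2.3) solves (3.2) with $y=-Cv$, so $N_\gamma=M_\gamma G_\gamma$.

By compactness, it suffices to check (4.1) along sequences with $\gamma_j\to0$, $s_j\to s$ and $\gamma_js_j\to\sigma$. If $s$ is finite, then $\sigma=0$ and Lemma 4.2 applies. If $s=\infty$, Theorem 3.1 gives $N_{\gamma_j}(s_j)\to F(\sigma)$ and $N_0(s_j)\to D$, while $M_{\gamma_j}(s_j)$ and $M_0(s_j)$ tend to $I$.

Next, $R_0(\infty)=[-D\ \ I]$ has full rank. Suppose that $\eta^*R_0(s)=0$ at a finite $s$. Let $w\in V_0$ solve the adjoint problem

$$s(v,w)+\hat a_0(v,w)=\eta^*Cv\qquad(v\in V_0).$$

Inserting the solution of (3.2) with $u=0$ gives $(Ly,w)=\eta^*(M_0-I)y=-\eta^*y$ for all $y$. Hence $\hat a_0(v,w)=a_0(v,w)+\eta^*Cv$ for all $v\in V$, and so $s(v,w)+a_0(v,w)=0$ on $V_0$. For the solution $v\in\ell u+V_0$ with $y=0$, we get $s(v,w)+a_0(v,w)=-\eta^*N_0u=0$ as well. By (S), $w=0$, and hence $\eta=0$.

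So $R_0$ has a right inverse $X'$. After adding $(I-X'R_0)\big(\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]-X'(\infty)\big)$, we may assume that its upper block vanishes at $\infty$. Divide this block by $1+\theta s$, with a small fixed $\theta>0$, and call the result $X$. By (2.4), we can arrange $\|R_0X-I\|_\infty\le\frac14$. By (4.1) and (2.4), $R_\gamma X\to R_0X$ uniformly. Thus $X_\gamma=X(R_\gamma X)^{-1}$ has the stated properties. ∎

Kernels of full rank matrices depend continuously on the matrix. So (4.1) has the following consequence.

**Corollary 4.4.** *Let $\gamma_j\to0$ and $s_j\in\overline{\mathbb C}_+$. Along a subsequence, $s_j\to s$ and $\gamma_js_j\to\sigma$, and at least one of the following holds.*

- *Slow case: $\sigma=0$, and both $\mathcal G_{\gamma_j}(s_j)$ and $\mathcal G_0(s_j)$ tend to $\mathcal G_0(s)$.*
- *Fast case: $s=\infty$, $\mathcal G_{\gamma_j}(s_j)\to\operatorname{gr}F(\sigma)$, and $\mathcal G_0(s_j)\to\operatorname{gr}D$.*

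## 5. Limits of the gap and of the optimal margin

**Theorem 5.1.** *Under Assumptions 2.1 and 4.1,*

$$\lim_{\gamma\to0}\delta(G_\gamma,G_0)=\kappa_*:=\max_{\sigma\in\overline{\mathbb C}_+}\kappa(F(\sigma),D).$$

*In particular, $\kappa_*\ge\|D\|/\sqrt{1+\|D\|^2}$. We have $\kappa_*=0$ if and only if $F=0$, and $\kappa_*=1$ if and only if $\det(I+D^{\mathsf T}F)$ has a zero in $\overline{\mathbb C}_+$.*

*Proof.* Since $F(\infty)=0$, we have $\kappa_*\geq\kappa(0,D)$, which is the stated bound, and $\kappa_*=0$ only for $F=0$. Further, $\kappa(F(\sigma),D)=1$ means that $\operatorname{gr}F(\sigma)$ contains a nonzero vector orthogonal to $\operatorname{gr}D$. This is the determinant condition. It remains to compute the limit.

*Lower bound.* Fix $\sigma\in\mathbb C_+$ and a unit vector $\xi\in\operatorname{gr}D$. Put $s=\sigma/\gamma$ and $\xi_\gamma=P_0(s)\xi$. Since $P_0(\infty)\xi=\xi$, we have $\xi_\gamma\to\xi$. The mass of $|\mathsf k_s|^2$ on the imaginary axis escapes to infinity, so $\|P_0\xi_\gamma\mathsf k_s\|_{H_2}\to1$. By (2.6),

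$$\liminf\delta(G_\gamma,G_0)\ge\operatorname{dist}(\xi,\operatorname{gr}F(\sigma)).$$

Now take the supremum over $\xi$ and $\sigma$.

*Upper bound.* We may assume $\kappa_*<1$. Let $P_D$ be the orthogonal projection onto $\operatorname{gr}D$, and set

$$Z=\begin{bmatrix}I\\F\end{bmatrix}(I+D^{\mathsf T}F)^{-1}\begin{bmatrix}I&D^{\mathsf T}\end{bmatrix}-P_D\in\mathcal A.$$

Then $Z=(I-P_D)ZP_D$ and $Z(0)=0$. The matrix $I+Z(\sigma)$ has inverse $I-Z(\sigma)$ and maps $\operatorname{gr}D$ onto $\operatorname{gr}F(\sigma)$. For $x\in\operatorname{gr}D$ we have $|Zx|\le\kappa_*|x+Zx|$, so $\|Z\|_\infty\le t:=\kappa_*/\sqrt{1-\kappa_*^2}$.

Let $U_\gamma(s)=I+Z(\gamma s)$. By Corollary 4.4, $\delta(U_\gamma(s)\mathcal G_0(s),\mathcal G_\gamma(s))\to0$ uniformly in $s$. Therefore $R_\gamma U_\gamma P_0$ and $R_0U_\gamma^{-1}P_\gamma$ tend to zero uniformly. Since $\operatorname{dist}(x,\mathcal H_\gamma)\le\|X_\gamma R_\gamma x\|_{H_2}$ for small $\gamma\ge0$, it follows that $\delta(U_\gamma\mathcal H_0,\mathcal H_\gamma)\to0$.

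For a unit vector $x\in\mathcal H_0$, put $h=Z(\gamma\cdot)x$, so that $\|h\|_{H_2}\le t$. As $(I-P_D)P_0$ vanishes at $\infty$, (2.4) gives

$$(h,x)_{H_2}=(h,(I-P_D)P_0x)_{H_2}\to0$$

uniformly in $x$. So the sine of the angle between $x$ and $U_\gamma x=x+h$ is at most $t/\sqrt{1+t^2}+o(1)=\kappa_*+o(1)$. Hence $\delta(\mathcal H_0,U_\gamma\mathcal H_0)\le\kappa_*+o(1)$, and the triangle inequality finishes the proof. ∎

**Remark 5.2.** We have $F=0$ for tangential control. The same holds for sensors with $\zeta_i\in V_0$, such as smooth interior averages of the vorticity. In contrast, let $g\cdot n\ne0$, and let $Cv$ be the mean velocity over a ball in $\Omega$ with centre $x^0$. Then $Du=(\nabla\Phi(0)u)(x^0)$ by the mean value property. For some $u$ this is the gradient of a nonconstant harmonic function, so $\kappa_*>0$ for almost every $x^0$.

**Example 5.3.** Let $\Omega=(0,4)\times(0,\pi)$, with the control profile $g=(1-\cos2x_2,0)$ at $x_1=0$ and the outflow at $x_1=4$. Then

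$$\Phi(\sigma)=-\frac{4-x_1}{1+4\sigma}+\frac{\sinh(8-2x_1)\cos2x_2}{2\cosh8+\sigma\sinh8}.$$

If $Cv$ is $r>0$ times the mean of $v_1$ over a disc in $\Omega$ around $x^0$, then

$$F(\sigma)=\frac r{1+4\sigma}-\frac{r\theta}{1+\frac12\sigma\tanh8},\qquad\theta=\frac{\cosh(8-2x^0_1)\cos2x^0_2}{\cosh8}<1.$$

For $\theta\ge\frac18$, $F$ is positive at $0$ and negative for large real $\sigma$. So $1+DF$ has a positive zero when $r$ is large. The gap then tends to its maximal value $1$, for every viscosity and base flow that satisfy our assumptions.

For the margins we describe closed loops by projections. Call a real $\Pi\in H_\infty$ *admissible* for $G$ if $\Pi(s)$ is a projection onto $\mathcal G(s)$ for all $s\in\mathbb C_+$. For any real $\tilde\Pi\in H_\infty$, the function $\Pi=P+P\tilde\Pi(I-P)$ is admissible, and

$$\Pi-\tilde\Pi=(P-\tilde\Pi P)-XR\tilde\Pi(I-P).\tag{5.1}$$

**Lemma 5.4.** *For a plant with a coprime factorization over $\mathcal A$, the number $1/b_{\rm opt}(G)$ is the infimum of $\|\Pi\|_\infty$ over admissible $\Pi$.*

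*Proof.* Stable closed loops are admissible. Conversely, an admissible $\Pi$ equals $\left[\begin{smallmatrix}I\\G\end{smallmatrix}\right][\Pi_{11}\ \ \Pi_{12}]$, with $\Pi_{11}+\Pi_{12}G=I$. If $\det\Pi_{11}\not\equiv0$, it is the closed loop of $K=-\Pi_{11}^{-1}\Pi_{12}$.

Such $\Pi$ are dense. Take $s_0>0$ that is not a pole of $G$. Applying (5.1) to the constant $\left[\begin{smallmatrix}I&0\\G(s_0)&0\end{smallmatrix}\right]$ gives an admissible $\Pi'$ with $\Pi'_{11}(s_0)=I$. The functions $(1-\theta)\Pi+\theta\Pi'$ are admissible, and their upper left block is invertible at $s_0$ for all but finitely many real $\theta$. ∎

**Theorem 5.5.** *Under Assumptions 2.1 and 4.1,*

$$\lim_{\gamma\to0}b_{\rm opt}(G_\gamma)=\min\{b_{\rm opt}(G_0),\,b_{\rm opt}(F)\}.$$

*Proof.* Suppose that $\Pi_\gamma$ is admissible for $G_\gamma$ with norm at most $1/b$, along a sequence $\gamma\to0$. By Montel's theorem, subsequences of $\Pi_\gamma(s)$ and of $\Pi_\gamma(\sigma/\gamma)$ converge locally uniformly. By Corollary 4.4, the limits are admissible for $G_0$ and for $F$, and their norms are at most $1/b$. This bounds the upper limit.

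Conversely, let $\Pi^{\rm s}$ and $\Pi^{\rm f}$ be admissible for $G_0$ and $F$, with norms at most $1/b$. For $\theta\in(0,1)$ put

$$\chi(s)=\frac1{1+(\sqrt\gamma\,s)^\theta},\qquad\tilde\Pi_\gamma(s)=\chi(s)\Pi^{\rm s}(s)+(1-\chi(s))\Pi^{\rm f}(\gamma s).$$

Since $|\arg(\sqrt\gamma s)^\theta|\le\theta\pi/2$, we have $|\chi|+|1-\chi|\le1/\cos(\theta\pi/4)$.

Consider a sequence in $\mathbb C_+$ as in Corollary 4.4, along which $\chi(s_j)$, $\Pi^{\rm s}(s_j)$ and $\Pi^{\rm f}(\gamma_js_j)$ also converge. If $s$ is finite, then $\chi\to1$. If $\sigma\ne0$, then $\chi\to0$. If $s=\infty$ and $\sigma=0$, then both projections tend to projections onto $\operatorname{gr}D$, and so does their affine combination. In all cases, $\tilde\Pi_{\gamma_j}(s_j)$ tends to a projection onto $\lim\mathcal G_{\gamma_j}(s_j)$.

Hence $R_\gamma\tilde\Pi_\gamma$ and $P_\gamma-\tilde\Pi_\gamma P_\gamma$ tend to zero uniformly. By (5.1) and Lemma 5.4, $\liminf b_{\rm opt}(G_\gamma)\ge b\cos(\theta\pi/4)$. Now let $\theta\to0$. ∎

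## 6. Designs that carry over to the Dirichlet system

**Theorem 6.1.** *Let Assumptions 2.1 and 4.1 hold, and let $\gamma\to0$.*

1. *If $b(G_\gamma,K_\gamma)\ge b$, then $\liminf b(G_0,K_\gamma)\ge b-\kappa_*$.*
2. *If, in addition, $\sup\{\|K_\gamma(s)\|:s\in\mathbb C_+,\ |s|\ge\eta/\gamma\}\to0$ for every $\eta>0$, then $\liminf b(G_0,K_\gamma)\ge b$.*
3. *The corrected model $G_\gamma(s)+D-F(\gamma s)$ tends to $G_0$ in the gap.*
4. *Let $F\neq0$, $\tau=\tau(\gamma)\in(0,1]$ and $f_\tau(s)=1/(1+\tau s)$. Then $\delta(f_\tau G_\gamma,f_\tau G_0)\to0$ if and only if $\gamma/\tau\to0$.*

*Proof.* (1) We use (2.7) along a sequence as in Corollary 4.4 with $\mathcal K_{\gamma_j}(s_j)\to\mathcal K$. In the slow case, the limit of $\rho(\mathcal G_0(s_j),\mathcal K_{\gamma_j}(s_j))$ is at least $b$. If $\sigma\ne0$, it is

$$\rho(\operatorname{gr}D,\mathcal K)\ge\rho(\operatorname{gr}F(\sigma),\mathcal K)-\kappa_*\ge b-\kappa_*.$$

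(2) If $\sigma\ne0$, we now have $\mathcal K=\{0\}\times\mathbb C^k$. Evaluating (2.7) at $s=\sigma'/\gamma$ gives $\rho(\operatorname{gr}F(\sigma'),\mathcal K)\ge b$ for every $\sigma'>0$. Let $\sigma'\to0$.

(3) The corrected model has the factors $M_\gamma$ and $N_\gamma-M_\gamma E_\gamma$. Since $M_0(\infty)=I$, they tend to $M_0$ and $N_0$ by (4.1) and (2.4). So they have uniformly bounded right inverses, and (2.5) applies.

(4) Multiplying the upper block of $X_\gamma$ by $1+\tau s$ gives uniformly bounded right inverses of $[-f_\tau N_\gamma\ \ M_\gamma]$, also for $\gamma=0$. If $\gamma/\tau\to0$, then $\|f_\tau E_\gamma\|_\infty\to0$ by (2.4) in the variable $\tau s$, and (2.5) applies. Otherwise $\tau/\gamma\to\theta\in[0,\infty)$ along a subsequence. Along it, (2.6) at $s=\sigma/\gamma$ gives

$$\kappa\Big(\frac{F(\sigma)}{1+\theta\sigma},\frac D{1+\theta\sigma}\Big)\le c\,\liminf\delta(f_\tau G_\gamma,f_\tau G_0)\qquad(\sigma\in\mathbb C_+).$$

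The left side is positive for some $\sigma$, because $F$ is not constant. ∎

## 7. Robust controllers that destabilize

A positive gap only removes a guarantee. We now show that actual failure can be unavoidable.

Let $m=k=1$, and identify the line through $(u,y)$ with the point $y/u$ of the Riemann sphere. Then

$$\kappa(x,x')=\frac{|x-x'|}{\sqrt{(1+|x|^2)(1+|x'|^2)}},\qquad b(G,K)=\inf_{s\in\mathbb C_+}\kappa\big(G(s),1/K(s)\big).$$

The first lemma is a quantitative version of the parity interlacing argument of [19].

**Lemma 7.1.** *Let Assumption 4.1 hold, and let $b\in(0,1]$ and $\sigma_1>0$ satisfy*

$$\arctan D-\arctan F(\sigma_1)>\pi-\arcsin b.$$

*Then there are $\sigma_0\in(0,\sigma_1)$ and $\gamma_0>0$ with the following property. If $0<\gamma<\gamma_0$ and $b(G_\gamma,K)\ge b$, then $K(s)G_0(s)=1$ for some $s\in[\sigma_0/\gamma,\sigma_1/\gamma]$.*

*Proof.* The hypothesis implies $D>0$. Choose $\sigma_0\in(0,\sigma_1)$ with $\arctan F(\sigma_0)+\arcsin b>\arctan D$. By Theorem 4.3, uniformly for $\sigma\in[\sigma_0,\sigma_1]$,

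$$\theta_\gamma(\sigma):=\arctan G_\gamma(\sigma/\gamma)\to\arctan F(\sigma),\qquad\theta_0(\sigma):=\arctan G_0(\sigma/\gamma)\to\arctan D.$$

The real line of slope $1/K(\sigma/\gamma)$ depends continuously on $\sigma$, also at zeros and poles of $K$. It never coincides with the line of slope $G_\gamma(\sigma/\gamma)$. So it has a continuous angle $\vartheta\in(\theta_\gamma,\theta_\gamma+\pi)$. The margin gives $\sin(\vartheta-\theta_\gamma)\ge b$, that is,

$$\theta_\gamma+\arcsin b\le\vartheta\le\theta_\gamma+\pi-\arcsin b.$$

For small $\gamma$, independently of $K$, this forces $\vartheta(\sigma_0)>\theta_0(\sigma_0)$ and $\vartheta(\sigma_1)<\theta_0(\sigma_1)$. At an intermediate point $\vartheta=\theta_0$, so $1/K=G_0\in(0,\infty)$ there. ∎

To shape $F$, we use the Steklov problem

$$\psi\in Q,\qquad(\nabla\psi,\nabla\psi')=\mu\langle\psi,\psi'\rangle\quad(\psi'\in Q).$$

The trace $Q\to L^2(\Gamma_c)$ is compact with dense range. So the eigenvalues are positive and tend to infinity, and the traces of the eigenfunctions span $L^2(\Gamma_c)$. Call $\mu$ *excited* if it has a real eigenfunction $\psi$ with $\langle g\cdot n,\psi\rangle=1$. Combining $(\nabla\Phi,\nabla\psi)=\mu\langle\Phi,\psi\rangle$ with (3.1), and using (2.1), we get

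$$(\nabla\Phi(\sigma),\nabla\psi)=\frac1{1+\sigma/\mu},\qquad(v,\nabla\psi)=1\quad(v\in\ell+V_0).\tag{7.1}$$

Infinitely many eigenvalues are excited unless $g\cdot n$ is a finite combination of Steklov traces. The exceptional normal profiles thus lie in a countable union of finite-dimensional spaces, and this is the meaning of "generic" above. Eigenfunctions are analytic up to analytic parts of $\Gamma_c$ [15]. So, for example, a nonzero normal profile with compact support in an open circular arc of $\Gamma_c$ is never exceptional.

**Remark 7.2.** The limit in Theorem 5.5 can be arbitrarily small for a fixed $G_0$. Suppose that Assumption 4.1 holds and that three distinct eigenvalues are excited. By (7.1), adding gradients of eigenfunctions to the sensor replaces $F$ by

$$F_t(\sigma)=F(\sigma)+\frac{t\,\sigma(\sigma-1)}{(\sigma+\mu_1)(\sigma+\mu_2)(\sigma+\mu_3)}.$$

This changes neither $G_0$ nor (D). As $t\to\infty$, we have $F_t(1)=F(1)$, while $F_t\to\infty$ elsewhere in $\mathbb C_+$. A locally uniform limit of admissible projections would be discontinuous at $1$. By Montel's theorem, $b_{\rm opt}(F_t)\to0$.

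To confine the sensor to a small window, we need analyticity that is uniform in $s$. The proof combines a pressure-free interior Caccioppoli inequality (see [5] and its references for the unsteady case) with the iteration of [15].

**Lemma 7.3.** *Let $v_\infty$ be real analytic in $\Omega$. Every point of $\Omega$ has a neighbourhood $B$ and a constant $c$ with the following property. If $\operatorname{Re}s\ge0$ and $v\in L^2(\Omega)^d$ is a divergence-free distributional solution of*

$$sv-\nu\Delta v+\nabla p=\operatorname{div}f,\qquad f=-v\otimes v_\infty-v_\infty\otimes v,$$

*then $\|\partial^\alpha v\|_{L^2(B)}\le c^{|\alpha|}|\alpha|!\,\|v\|$ for all multi-indices $\alpha$.*

*Proof.* First let $f\in L^2$ be arbitrary, and suppose that the equation holds on a ball $B_2$ of radius $2$. Let $\chi\in C_c^\infty(B_2)$ equal one on the concentric unit ball. Taking the curl removes $p$ and gives

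$$\|(s+1-\nu\Delta)(\chi\operatorname{curl}v)\|_{H^{-2}(\mathbb R^d)}\le c\,(\|v\|_{L^2(B_2)}+\|f\|_{L^2(B_2)}).$$

Since $|s+1+\nu|\xi|^2|\ge1+\nu|\xi|^2$, the same bound holds for the $L^2$ norm of $\chi\operatorname{curl}v$, uniformly in $s$. As $\operatorname{div}v=0$, it also holds for $\nabla(\chi v)$. Scaling and covering give, for concentric balls,

$$\|\nabla v\|_{L^2(B_r)}\le c\,\big(\eta^{-1}\|v\|_{L^2(B_{r+\eta})}+\|f\|_{L^2(B_{r+\eta})}\big).\tag{7.2}$$

Now fix $B_r\Subset\Omega$ with $r\le1$ on which $|\partial^\alpha v_\infty|\le c_0^{|\alpha|+1}|\alpha|!$, and put

$$S_j=\max_{|\alpha|=j}\ \sup_{0<t<r}\ \frac{t^j}{j!}\|\partial^\alpha v\|_{L^2(B_{r-t})}.$$

Inductively apply (7.2) to $\partial^\alpha v$, $|\alpha|=j$, on $B_{r-t}$ with $\eta=t/(j+1)$. For $|\alpha'|=i\le j$, the norm of $\partial^{\alpha'}v$ on $B_{r-t+\eta}$ is at most $e\,i!\,t^{-j}S_i$. Leibniz's rule therefore gives

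$$S_{j+1}\le c_1\Sigma_j,\qquad\Sigma_j=\sum_{i\le j}c_0^{j-i}S_i.$$

Thus $\Sigma_{j+1}\le(c_0+c_1)\Sigma_j$ and $S_j\le(c_0+c_1)^j\|v\|$. Take $B=B_{r/2}$. ∎

These lemmas lead to the main result.

**Theorem 7.4.** *Let $m=k=1$, and let Assumption 2.1 and condition (S) hold. Suppose that $v_\infty$ is real analytic in $\Omega$ and that $g\cdot n$ is not a finite combination of Steklov traces. Let $\omega\subset\Omega$ be open and nonempty, and let $0<\varepsilon<\frac12$.*

*Then there is a nonempty open set of sensors $\zeta\in L^2(\omega;\mathbb R^d)$ for which (D) holds. For each of them there are $0<\sigma_0<\sigma_1$ and a stable, strictly proper, rational $K_*$ such that, for all small $\gamma>0$:*

1. *$b(G_\gamma,K_*(\gamma\,\cdot))>1-\varepsilon$ and $b_{\rm opt}(G_0)>1-\varepsilon$.*
2. *No controller with $b(G_\gamma,K)\ge\varepsilon$ stabilizes $G_0$. Its closed loop with $G_0$ has a real pole in $[\sigma_0/\gamma,\sigma_1/\gamma]$.*

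*Proof.* *Step 1: the unstable part.* Let $A$ be the operator associated with $-a_0$ on the $L^2$ closure of $V_0$. It has compact resolvent and, by Theorem 3.1, finitely many eigenvalues with $\operatorname{Re}s\ge0$. Let $(w_i)$ be a real basis of the corresponding spectral subspace of $A^*$, with $A^*w_i=\sum_j\mathsf A_{ij}w_j$. Put

$$q(s)=\det(s-\mathsf A),\qquad\beta(s)=\frac{q(s)}{(s+1)^{\deg q}},$$

with $q=1$ if the flow is stable.

Let $v(s)$ solve (2.3) with $\gamma=0$ and $u=1$. For a fixed large $s_0>0$, the difference $v(s)-v(s_0)$ is $(s_0-s)(s-A)^{-1}$ applied to the orthogonal projection of $v(s_0)$ onto the closure of $V_0$. The order of a pole of the resolvent is at most its algebraic multiplicity. So $\beta v$ is holomorphic, with values in $V$, at every finite point of $\overline{\mathbb C}_+$. By Theorem 3.1 it is bounded and weakly continuous in $L^2$ on $\overline{\mathbb C}_+$, with value $\nabla\Phi(0)$ at $\infty$.

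Testing (2.3) with $w_i$ shows that $\xi_i=(v(s),w_i)$ solves $(s-\mathsf A)\xi=\mathsf B$, where

$$\mathsf B_i=-a_0(\ell,w_i)-\sum_j\mathsf A_{ij}(\ell,w_j).$$

Suppose that $\eta^*\mathsf A=s\eta^*$ and $\eta^*\mathsf B=0$. Then $w=\sum\eta_iw_i$ satisfies the hypothesis of (S), so $\eta=0$. Thus $(\mathsf A,\mathsf B)$ is controllable. This has two consequences.

- The eigenspaces of $A$ with $\operatorname{Re}s\ge0$ are one-dimensional.
- Every real strictly proper rational function with denominator $q$ equals $(v(s),\zeta)$ for a real combination $\zeta$ of the $w_i$.

*Step 2: a target for the fast system.* Fix $0<h<\varepsilon/5$. Choose an integer $J$ so large that $r=Jh>2$ satisfies

$$\frac{\|\beta\|_\infty}{r-1}+\frac1r<\varepsilon,\qquad2\arctan(r-2)>\pi-\arcsin\varepsilon.\tag{7.3}$$

Choose excited eigenvalues $\mu_1,\dots,\mu_{3J}$ with $\mu_{j+1}\ge(3J)^2\mu_j$, and put

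$$F_*=h\sum_{j=1}^{2J}f_j-h\sum_{j=2J+1}^{3J}f_j,\qquad f_j(\sigma)=\frac1{1+\sigma/\mu_j},\qquad\sigma_1=3J\mu_{2J}.$$

On $\overline{\mathbb C}_+$ we have $|f_j|\le\min\{1,\mu_j/|\sigma|\}$ and $|1-f_j|\le|\sigma|/\mu_j$. So at each $\sigma$, all but at most one of the $f_j$ are within $1/(3J)$ of $0$ or $1$. At $\sigma_1$, the first $2J$ are that close to $0$ and the others are that close to $1$. Hence

$$F_*(0)=r,\qquad|\operatorname{Im}F_*|\le2h,\qquad|F_*(\sigma_1)+r|\le h.\tag{7.4}$$

*Step 3: a sensor on all of $\Omega$.* By (7.1), a real combination $\psi$ of Steklov eigenfunctions satisfies $(\nabla\Phi(\sigma),\nabla\psi)=F_*(\sigma)$ and $(v(s),\nabla\psi)=r$. By Step 1, some real $\zeta_0\in V_0$ satisfies $(v(s),\zeta_0)=r/\beta(s)-r$. By (2.1), $\zeta_0$ is orthogonal to $\nabla\Phi(\sigma)$. So $\zeta_*=\zeta_0+\nabla\psi$ satisfies

$$(\beta(s)v(s),\zeta_*)=r,\qquad(\nabla\Phi(\sigma),\zeta_*)=F_*(\sigma).$$

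*Step 4: localization.* Consider the bounded real-linear map

$$\mathcal J:L^2(\Omega;\mathbb R^d)\to C(\overline{\mathbb C}_+)^2,\qquad\mathcal J\zeta=\big((\beta v,\zeta),(\nabla\Phi,\zeta)\big).$$

A continuous real-linear functional on the target space is the real part of integration against two finite complex measures $\mathfrak m_1,\mathfrak m_2$. Its value at $\mathcal J\zeta$ is $(z,\zeta)$, where $z$ is the weak integral

$$z=\operatorname{Re}\Big(\int\beta v\,d\mathfrak m_1+\int\nabla\Phi\,d\mathfrak m_2\Big).$$

Lemma 7.3 applies to $\beta(s)v(s)$ for finite $s$. With $s=0$ and zero base flow, it also applies to the harmonic fields $\nabla\Phi(\sigma)$, and so to the value of $\beta v$ at $\infty$. Its bounds are uniform and pass to the integrals. Thus $z$ is real analytic in $\Omega$.

If the functional annihilates $\mathcal JL^2(\omega;\mathbb R^d)$, then $z=0$ on $\omega$, and hence on $\Omega$. So it annihilates $\mathcal J\zeta_*$ as well. By the Hahn–Banach theorem, the open set of $\zeta\in L^2(\omega;\mathbb R^d)$ whose transfer functions satisfy

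$$\|\beta G_0-r\|_\infty<h,\qquad\|F-F_*\|_\infty<h\tag{7.5}$$

is nonempty. Fix such a $\zeta$.

*Step 5: detectability.* At a zero $\lambda$ of $q$, the field $(\beta v)(\lambda)$ lies in $V_0$ and solves the homogeneous equation. Its output is nonzero by (7.5). So it spans the eigenspace of $\lambda$, and the sensor observes every eigenfunction with $\operatorname{Re}\lambda\ge0$. Pole placement on the finite-dimensional spectral subspace gives a real $L$ with range in that subspace. The operator $A+LC$ is then block triangular and has no eigenvalue with $\operatorname{Re}s\ge0$. This is (D).

*Step 6: the margins.* Put $K_*=-F_*$. We use $\kappa(\bar x,-1/x)=1$, the triangle inequality, and $\kappa(x,x')\le\min\{|x-x'|,|1/x-1/x'|\}$. By (7.3)–(7.5), on $\overline{\mathbb C}_+$,

$$\kappa(G_0,-1/r)\ge1-\frac{\|\beta\|_\infty}{r-1}-\frac1r>1-\varepsilon,\qquad\kappa(F,-1/F_*)\ge1-|F-\bar F_*|\ge1-5h>1-\varepsilon.$$

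The first bound says that $b(G_0,-r)>1-\varepsilon$. Since $K_*(0)=-r$, the two bounds cover the slow and the fast case of Corollary 4.4 for the controller $K_*(\gamma s)$. This proves (1).

Finally, $D>r-1$ and $F(\sigma_1)<-(r-2)$. By (7.3), Lemma 7.1 applies with $b=\varepsilon$, which proves (2). ∎

**Remark 7.5.** The theorem includes $v_\infty=0$. In that case the fluid is at rest and stable without control, and it is the robust controller that makes it unstable.

## 8. Conclusion

Under Assumptions 2.1 and 4.1, the Robin relaxation converges in the gap exactly when the fast system $F$ vanishes. Otherwise, decreasing $\gamma$ only moves the error to higher frequencies. The limiting gap is determined by scalar Laplace problems, so it can be checked before any flow is computed. A bandwidth limit, the correction $D-F(\gamma s)$, or an input filter with $\tau\gg\gamma$ each remove the difficulty for small $\gamma$.

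The sensors in Theorem 7.4 are specially constructed and have a large feedthrough. We do not claim that any particular published design fails. Our results concern the linearized equations and give no rate for the remainder in (4.1). Rates under additional regularity, and the interaction of $\gamma$ with a mesh size, are not treated here.
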